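# Convergence of a Decomposition Method for Variational Inequalities. A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of González, Rofman and Reyero for their decomposition method. The theorem concerns a variational inequality with a continuous coercive bilinear form, posed on a bounded closed convex subset of a Hilbert space. This set is split into pieces that depend convexly on a parameter, are separated in proportion to the distance between their parameters, and are linked by a Lipschitz family of linear operators. A single inequality yields all the properties of the reduced problem that convergence requires. We obtain the whole original range of step sizes with no additional hypothesis, and we use neither an optimal value function nor the symmetry of the form.

**Key-words:** variational inequalities, decomposition, strongly monotone operators, projection method.

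## 1 Introduction

This note gives a new proof of the main result of González, Rofman and Reyero [3, Theorem 3]. Their method, designed for junction problems, treats a variational inequality on a convex set of the form

$$K=\bigcup_{x\in K_I}\hat K(x). \tag{1}$$

It solves the inequality on one piece $\hat K(x)$, forms a vector $B(x)$ from the solution $u_x$, and moves $x$ by a projected step in the direction $-B(x)$. Under the hypotheses recalled in sections 2 and 3.2, the iterates converge for every step size in an explicit interval.

The difficulty is to show that $B$ is strongly monotone and Lipschitz continuous, and that the inequality for $B$ on $K_I$ solves the original problem. In [3] this is done through the energy $J$ and its minimum $J_I(x)$ over $\hat K(x)$. Separate arguments establish the strong convexity and differentiability of $J$, the Lipschitz continuity of $u_x$, the strong convexity and differentiability of $J_I$, and the two properties of $B=J_I'$ (Propositions 2, 5, 7, 10, 11 and Lemmas 2, 4 there). We replace these seven statements with the inequality

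$$(B(x),y-x)\le (Au_x-f,\,v-u_x)\qquad \forall x,y\in K_I,\ \forall v\in\hat K(y), \tag{2}$$

where $A$ and $f$ are the data of the problem. It is proved with one choice of test vector. Adding two copies of it gives all the estimates at once, and it turns a solution of the reduced problem directly into a solution of the original one. The final step is the classical contraction argument of Lions and Stampacchia [4], as in [3].

The ingredients have precedents. In Euclidean spaces, Cox, Juditsky and Nemirovski [1, §2.3] take an inequality of the form (2) as the definition of a vector *compatible* with a subgradient. They show that such a vector exists for product sets, for polyhedra and at relative interior parameters, and in [1, §3] they extend their approach to monotone operators. The idea of linking the two levels by such an inequality is therefore not new. Our contribution is the direct proof that the particular vector $B(x)$ of [3] satisfies it at every $x\in K_I$, and the resulting proof of the theorem. We combine the transported test vectors of [3] with the passage to the limit along a segment that is familiar from Minty's lemma [5]. The estimates then follow the pattern known for Steklov–Poincaré operators of elliptic equations (see, for instance, [2]). Reyero, Verdes and González [6] have also treated non-symmetric inequalities by decomposition; according to their abstract, they pass through an equivalent saddle-point problem.

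Section 2 states the problem, and section 3 contains the hypotheses, the algorithm and the complete proof. The Appendix, on which that proof does not depend, recovers the properties of $J_I$ in the symmetric case.

## 2 The variational problem

Let $V$ be a real Hilbert space, $f\in V$, and $a(u,v)=(Au,v)$ a bilinear form such that, for some constants $0<\alpha\le\beta$,

$$a(v,v)\ge\alpha\|v\|^2,\qquad |a(u,v)|\le\beta\|u\|\,\|v\|\qquad\forall u,v\in V. \tag{3}$$

The form need not be symmetric. We write $F(v)=Av-f$. Given a nonempty, bounded, closed and convex set $K\subset V$, the problem is:

$$\text{Find }\bar u\in K\text{ such that }\quad (F(\bar u),v-\bar u)\ge0\qquad\forall v\in K. \tag{4}$$

## 3 Solution by decomposition

### 3.1 Preliminaries

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$. The projection $p=\Pr(w,\Omega)$ is the unique $p\in\Omega$ with $(p-w,z-p)\ge0$ for all $z\in\Omega$, and it is nonexpansive in $w$.

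**Definition 1** *An operator $E:\Omega\to H$ is strongly monotone with modulus $m>0$ if $(E(z)-E(w),z-w)\ge m\|z-w\|^2$ for all $z,w\in\Omega$.*

The following lemma is classical (see [4], and [3, §3.5.2]).

**Lemma 1** *Let $E:\Omega\to H$ be strongly monotone with modulus $m$ and Lipschitz continuous with constant $\Lambda\ge m$. Then exactly one $\bar z\in\Omega$ satisfies $(E(\bar z),z-\bar z)\ge0$ for all $z\in\Omega$. If $0<\rho<2m/\Lambda^2$, the map $M(z)=\Pr(z-\rho E(z),\Omega)$ is a contraction of $\Omega$ with fixed point $\bar z$ and ratio at most $(1-2\rho m+\rho^2\Lambda^2)^{1/2}$.*

**Proof.** Fix such a $\rho$. By the characterization of the projection, the solutions are exactly the fixed points of $M$. Moreover,

$$\|M(z)-M(w)\|^2\le\|z-w-\rho(E(z)-E(w))\|^2\le(1-2\rho m+\rho^2\Lambda^2)\|z-w\|^2 .$$

The factor lies in $[0,1)$, so Banach's fixed point theorem applies. □

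In particular, by (3), problem (4) has a unique solution $\bar u$.

### 3.2 Hypotheses on the decomposition of $K$

Let $K_I$ be a bounded, closed and convex subset of a real Hilbert space $X_I$, and suppose that (1) holds with closed convex sets $\hat K(x)$. We write $x,y$ for the intermediate variables called $u_I,v_I$ in [3]. If $K_I$ is a single point, the only piece is $K$ and there is nothing to prove, so we exclude this case. We assume that there are constants $\gamma,C>0$ for which the following hold.

**H1.** For all $x,y\in K_I$ and $t\in(0,1)$,
$$(1-t)\hat K(x)+t\hat K(y)\subset\hat K((1-t)x+ty).$$

**H2.** For all $x,y\in K_I$, $u\in\hat K(x)$ and $v\in\hat K(y)$,
$$\|u-v\|\ge\gamma\|x-y\|.$$

**H3.** There are bounded linear operators $T_v:X_I\to V$, $v\in K$, such that $\|T_v-T_w\|\le C\|v-w\|$ for all $v,w\in K$ and
$$v+T_v(y-x)\in\hat K(y)\qquad\forall x,y\in K_I,\ \forall v\in\hat K(x).$$

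The pieces are pairwise disjoint by H2 and nonempty by H3. Since $K$ is bounded, H3 also shows that $\tau=\sup_{v\in K}\|T_v\|$ is finite.

**Remark 1** *H1, H2 and H3 are conditions (7), (9) and (10)–(11) of [3]. The remaining condition (8) of [3], Lipschitz continuity of $\hat K$ in the Hausdorff distance, follows from H3 with constant $\tau$. We do not use it.*

### 3.3 The coupled system

By Lemma 1, for each $x\in K_I$ there is a unique $u_x\in\hat K(x)$ such that

$$\boxed{\mathbf{VI}}\qquad (F(u_x),v-u_x)\ge0\qquad\forall v\in\hat K(x).$$

**Definition 2** *The reduced operator $B:K_I\to X_I$ is given by $B(x)=T^*_{u_x}F(u_x)$. The reduced problem is to find $\bar x\in K_I$ such that*

$$\boxed{\mathbf{VI}_I}\qquad (B(\bar x),y-\bar x)\ge0\qquad\forall y\in K_I.$$

We now prove (2). Carrying $v\in\hat K(y)$ back to $\hat K(x)$ by H3 and testing **VI** would give it with $T_v$ in place of $T_{u_x}$. To obtain the correct operator, we first slide $v$ towards $u_x$.

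**Lemma 2** *For all $x,y\in K_I$ and $v\in\hat K(y)$,*
$$(B(x),y-x)\le(F(u_x),v-u_x).$$

**Proof.** Let $t\in(0,1)$. By H1, the point $v_t=u_x+t(v-u_x)$ lies in $\hat K(x+t(y-x))$. By H3, the point $v_t-t\,T_{v_t}(y-x)$ lies in $\hat K(x)$. Testing **VI** with it and dividing by $t$, we get

$$\bigl(F(u_x),\ v-u_x-T_{v_t}(y-x)\bigr)\ge0 .$$

As $t\to0$ we have $T_{v_t}\to T_{u_x}$ by H3, and the claim follows. □

**Proposition 1** *Let $\ell=\beta\tau+C\sup_{v\in K}\|F(v)\|$. The operator $B$ is strongly monotone with modulus $\alpha\gamma^2$. The maps $x\mapsto u_x$ and $B$ are Lipschitz continuous with constants $\ell/\alpha$ and $\ell^2/\alpha$, respectively.*

**Proof.** Since $B(x)-B(y)=T^*_{u_x}A(u_x-u_y)+(T_{u_x}-T_{u_y})^*F(u_y)$, we have

$$\|B(x)-B(y)\|\le\ell\,\|u_x-u_y\|. \tag{5}$$

Take $v=u_y$ in Lemma 2, and add the same inequality with $x$ and $y$ exchanged. The result is $a(u_x-u_y,u_x-u_y)\le(B(x)-B(y),x-y)$. Hence, by H2, (3) and (5),

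$$\alpha\gamma^2\|x-y\|^2\ \le\ \alpha\|u_x-u_y\|^2\ \le\ (B(x)-B(y),x-y)\ \le\ \ell\,\|u_x-u_y\|\,\|x-y\| .$$

The first and third terms give the strong monotonicity. The second and fourth give $\|u_x-u_y\|\le(\ell/\alpha)\|x-y\|$, and (5) then gives the constant for $B$. □

The next statement contains both parts of [3, Theorem 2].

**Theorem 1** *Under the hypotheses of sections 2 and 3.2, problem $\mathbf{VI}_I$ has a unique solution $\bar x$. It satisfies $u_{\bar x}=\bar u$, and it is the only $x\in K_I$ with $\bar u\in\hat K(x)$.*

**Proof.** Existence and uniqueness follow from Proposition 1 and Lemma 1. Every $v\in K$ lies in some $\hat K(y)$, so Lemma 2 gives

$$(F(u_{\bar x}),v-u_{\bar x})\ge(B(\bar x),y-\bar x)\ge0 .$$

Thus $u_{\bar x}$ is the solution of (4). The last assertion holds because the pieces are disjoint. □

### 3.4 Iterative solution

#### 3.4.1 The algorithm

In our notation, the algorithm of [3, §3.5.1] reads as follows.

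**Step 1.** Choose $x^0\in K_I$ and $\rho>0$, and put $\nu=0$.

**Step 2.** Compute the solution $u^\nu=u_{x^\nu}$ of **VI** on $\hat K(x^\nu)$.

**Step 3.** Put $x^{\nu+1}=\Pr\bigl(x^\nu-\rho\,T^*_{u^\nu}F(u^\nu),\,K_I\bigr)$, increase $\nu$ by one and return to Step 2.

#### 3.4.2 Convergence

Let $\Xi$ be the least Lipschitz constant of $B$, and let $\mu>0$ be any constant such that

$$(B(x)-B(y),x-y)\ge\mu\|x-y\|^2\qquad\forall x,y\in K_I. \tag{6}$$

By Proposition 1, $\Xi$ is finite and such constants exist. One may take $\mu=\alpha\gamma^2$, or the largest admissible value. In every case $\mu\le\Xi$, by the Cauchy–Schwarz inequality.

**Theorem 2** *Assume the hypotheses of sections 2 and 3.2, and let $0<\rho<2\mu/\Xi^2$. For every $x^0\in K_I$, the sequence $x^\nu$ converges to the unique solution $\bar x$ of $\mathbf{VI}_I$, and $u^\nu$ converges to $u_{\bar x}=\bar u$, the unique solution of (4). More precisely, with $\sigma=(1-2\rho\mu+\rho^2\Xi^2)^{1/2}<1$,*

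$$\|x^\nu-\bar x\|\le\sigma^\nu\|x^0-\bar x\|,\qquad \|u^\nu-\bar u\|\le\frac{\ell}{\alpha}\,\sigma^\nu\|x^0-\bar x\| .$$

**Proof.** Step 3 is the map $M$ of Lemma 1 for $E=B$ and $\Omega=K_I$, which gives the first estimate. The second follows because $\bar u=u_{\bar x}$ by Theorem 1, and $x\mapsto u_x$ has Lipschitz constant $\ell/\alpha$. □

**Remark 2** *In [3], $\Xi$ has the same meaning, and (6) is formula (23), with $\mu$ written as $2\beta_{J_I}$. For this $\mu$ our interval is $0<\rho<4\beta_{J_I}/\Xi^2$. Theorem 2 therefore contains [3, Theorem 3] with its full range of step sizes.*

## Appendix

### The function $J_I$ in the symmetric case

Suppose now that $a$ is also symmetric, and put $J(v)=\frac12a(v,v)-(f,v)$. Then

$$J(v)-J(u)=(F(u),v-u)+\tfrac12a(v-u,v-u), \tag{7}$$

so $\bar u$ minimizes $J$ on $K$ and $u_x$ minimizes $J$ on $\hat K(x)$. The auxiliary function of [3] is thus $J_I(x)=J(u_x)$. We call it *strongly convex with coefficient $\delta>0$* if, for all $x,y\in K_I$ and $t\in(0,1)$,

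$$J_I((1-t)x+ty)\le(1-t)J_I(x)+tJ_I(y)-\delta\,t(1-t)\|y-x\|^2 .$$

The properties of $J_I$ on which [3] builds its proof are now consequences of Lemma 2. Item 3 below shows that Remark 2 also holds when $\beta_{J_I}$ is understood as any coefficient of strong convexity of $J_I$.

**Proposition 2** *Under the hypotheses of sections 2 and 3.2, with $a$ symmetric:*

1. *$J_I$ is Fréchet differentiable relative to $K_I$, with gradient $B$.*
2. *$J_I$ is strongly convex with coefficient $\alpha\gamma^2/2$, and $\bar x$ is its only minimizer.*
3. *If $J_I$ is strongly convex with coefficient $\delta$, then (6) holds with $\mu=2\delta$.*

**Proof.** Put $R(x,y)=J_I(y)-J_I(x)-(B(x),y-x)$. From (7), Lemma 2, (3) and H2 we obtain

$$R(x,y)\ge\tfrac12a(u_y-u_x,u_y-u_x)\ge\tfrac12\alpha\gamma^2\|y-x\|^2, \tag{8}$$

and from the definition of $R$,

$$R(x,y)+R(y,x)=(B(x)-B(y),x-y). \tag{9}$$

For $t\in(0,1)$, write $z=(1-t)x+ty$.

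1. By (8) and (9), $0\le R(x,y)\le\Xi\|y-x\|^2$.

2. By (8),
$$(1-t)J_I(x)+tJ_I(y)-J_I(z)=(1-t)R(z,x)+tR(z,y)\ge\tfrac12\alpha\gamma^2\,t(1-t)\|y-x\|^2 .$$
Also, $\mathbf{VI}_I$ gives $J_I(y)-J_I(\bar x)\ge R(\bar x,y)>0$ for $y\ne\bar x$.

3. By (8) and the assumption, $0\le R(x,z)\le tR(x,y)-\delta\,t(1-t)\|y-x\|^2$. Dividing by $t$ and letting $t\to0$ gives $R(x,y)\ge\delta\|y-x\|^2$. The claim follows from (9). □

## References

[1] Cox B., Juditsky A., Nemirovski A., *Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles*, arXiv:1506.02444, 2015.

[2] Engström E., Hansen E., *Modified Neumann–Neumann methods for semi- and quasilinear elliptic equations*, arXiv:2312.11177, 2023.

[3] González R.L.V., Rofman E., Reyero G.F., *A decomposition method to solve variational inequalities. Study of the symmetric case*, Rapport de Recherche INRIA N°3536, Rocquencourt, France, 1998.

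[4] Lions J-L., Stampacchia G., *Variational inequalities*, Comm. Pure Appl. Math., Vol. 20, pp. 493-519, 1967.

[5] Minty G.J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., Vol. 29, pp. 341-346, 1962.

[6] Reyero G.F., Verdes R.V., González R.L.V., *Un método de descomposición para resolver inecuaciones variacionales no simétricas*, in **Mecánica Computacional**, AMCA, https://amcaonline.org.ar/ojs/index.php/mc/article/view/1738.
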